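\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{A short proof of the third-order asymptotics\\
for approximate simulation of symmetric channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_\epsilon^*(W^{\otimes n})$ be the number of messages needed to simulate
$n$ uses of a channel $W$ with common randomness, within a fixed total variation
distance $\epsilon\in(0,1)$. For finite Gallager-symmetric channels with
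positive dispersion, Lungu, Wagner and Kontoyiannis~\cite{LWK} determined
$\log M_\epsilon^*(W^{\otimes n})$ up to $O(\log\log n)$: the normal
approximation needs a correction of $-\frac12\log n$ if $W$ is singular, and no
$\log n$ correction otherwise. We give a short proof of this theorem, which also
improves the remainder to $O(1)$. Both cases follow from a single pair of
one-shot bounds, one proved by Jensen's inequality and the other by
Cauchy--Schwarz. No channel coding theorem is used, and the only result quoted
without proof is the Berry--Esseen theorem for i.i.d.\ sums.
\end{abstract}

\section{Introduction}
In approximate \emph{channel simulation}, Alice holds an input $x$ of a channel
$W$, and Bob has to produce a corresponding output. They share unlimited
randomness, and Alice may send Bob one of $M$ messages. Whatever the input, the
law of Bob's output must lie within total variation distance $\epsilon$ of
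$W(\cdot\mid x)$. The least $M$ for which this can be done is denoted by
$M^*_\epsilon(W)$.

The problem goes back to Bennett et al.~\cite{BSST}; the
monograph~\cite{LiBook} surveys its development. For a discrete memoryless
channel with capacity $C$ and dispersion $V$, Cao et al.~\cite{Cao} showed that
$\log M_\epsilon^*(W^{\otimes n})=G_n+O(\log n)$, where
\begin{equation}\label{eq:G}
G_n:=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon).
\end{equation}
For Gallager-symmetric channels with $V>0$, Lungu, Wagner and
Kontoyiannis~\cite[Theorems~3.3 and~4.3]{LWK} sharpened this to
\begin{equation}\label{eq:main}
\log M_\epsilon^*(W^{\otimes n})=
\begin{cases}
G_n+O(\log\log n), & W\text{ nonsingular},\\
G_n-\frac12\log n+O(\log\log n), & W\text{ singular}.
\end{cases}
\end{equation}
The same two classes are separated by $\frac12\log n$ in channel
coding~\cite{AW,PolThesis} and in exact simulation with variable-length
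messages~\cite{SW,FSW}. For the latter problem, simpler achievability proofs
have recently appeared~\cite{FHAL,Li26}.

The lower bounds in~\cite{LWK} go through channel coding. They combine a
comparison between simulation and coding from~\cite{Cao} with two third-order
coding theorems~\cite{PolThesis,PPV}, whose proofs are revisited to obtain
uniformity in the error probability. The upper bounds estimate the smooth
max-information through two different truncations of the channel, and then
invoke the rejection sampling bound of~\cite{Cao}, which costs $\log\log n$.

Here we prove~\eqref{eq:main} without these ingredients, under the same
hypotheses, and with $O(1)$ in place of $O(\log\log n)$; see
Theorems~\ref{thm:nonsingular} and~\ref{thm:singular}. The proof is organised
around the weight $e^{-|i(x,y)-\gamma|/2}$, where $i$ is the information density
and $\gamma$ is a threshold. For a given output, let $\tau$ be the maximum of
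this weight over the inputs and $\mu$ its posterior mean. We show that, up to
rounding and for suitable thresholds $\gamma=G_n+O(1)$, the optimal size lies
between $e^\gamma/(n\E[\mu^2])$ and $e^\gamma\E[\tau]$. The estimates in
Table~\ref{tab} then give the result.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Quantity} & \textbf{Singular channels} & \textbf{Nonsingular channels}\\
\midrule
$\E[\tau]$ & $O(n^{-1/2})$ & $\le1$\\
$\E[\mu^2]$ & $O(n^{-1/2})$ & $O(n^{-1})$\\
$\log M^*_\epsilon(W^{\otimes n})$ & $G_n-\frac12\log n+O(1)$ & $G_n+O(1)$\\
\bottomrule
\end{tabular}
\caption{The two estimates and the resulting expansion, for symmetric channels
with $V>0$.}
\label{tab}
\end{table}

The individual tools are known. Our code is the likelihood encoder~\cite{Cuff},
also called minimal random coding~\cite{Havasi}, and its analysis by Jensen's
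inequality is the technique of Yassaee, Aref and Gohari~\cite{YAG};
see~\cite{Yassaee15,LA} for related simulation bounds. The converse starts from
the meta-converse of~\cite{Cao}, in the form used in~\cite{OFB}.
Lemma~\ref{lem:spread} is a variant of~\cite[Lemma~47]{PPV}. Using such an
estimate conditionally on the output is what produces the $\frac12\log n$ in
channel coding~\cite{PolThesis} (see also~\cite{Yassaee19} for soft covering),
and using it unconditionally gives the singular gain in~\cite{LWK}.
Tan~\cite{Tan} recently removed a $\log\log n$ term in lossy compression by
averaging an error bound instead of truncating it, as we also do. The
simplification here comes from the choice of a common weight and from the
Cauchy--Schwarz step that replaces the coding theorems.

\section{Notations, definitions and problem setup}
\subsection{Notations and definitions}
Logarithms are natural, $\Phi$ is the standard normal distribution function, and
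$[M]=\{1,\dots,M\}$. The total variation distance between probability mass
functions (p.m.f.s) $p$ and $q$ is
\[
\|p-q\|_\TV=\sum_y\big(p(y)-q(y)\big)_+=1-\sum_y\min\{p(y),q(y)\}.
\]
A channel $W$ has finite alphabets $\cX$ and $\cY$, and rows
$W_x=W(\cdot\mid x)$. Outputs that no input can produce are discarded. Under
$\PP$ and $\E$, the input $X$ is uniform and $Y$ is the resulting output. Under
$\PP_{W_x}$ and $\E_{W_x}$, the output $Y$ has law $W_x$. The law of $Y$ under
$\PP$ and the \emph{information density} are
\[
Q(y)=\frac1{|\cX|}\sum_xW(y\mid x)>0,\qquad i(x,y)=\log\frac{W(y\mid x)}{Q(y)}.
\]

\begin{definition}
A channel is (Gallager-)\emph{symmetric} if $\cY$ splits into blocks such that,
in the submatrix of each block, any two rows agree up to a permutation and so do
any two columns. It is \emph{singular} if the positive entries within each
column are equal, and \emph{nonsingular} otherwise.
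\end{definition}

The capacity $C$ is the largest mutual information $I(p;W)$ over input laws $p$.
The dispersion $V$ is the variance of the information density under a maximising
input law. For a symmetric channel it does not depend on the maximiser, by
Lemma~\ref{lem:symmetry}.

\begin{definition}
For $\gamma\in\mathbb R$, let
\[
t_\gamma(x,y):=e^{-|i(x,y)-\gamma|/2},\qquad
\tau_\gamma(y):=\max_{x}t_\gamma(x,y),\qquad
\mu_\gamma(y):=\E[t_\gamma(X,Y)\mid Y=y],
\]
where $t_\gamma(x,y)=0$ if $W(y\mid x)=0$. Thus
$0<\mu_\gamma\le\tau_\gamma\le1$.
\end{definition}

With arguments $x^n,y^n$, the same symbols refer to the product channel
$W^{\otimes n}$. In particular, $i(x^n,y^n)=\sum_{j=1}^n i(x_j,y_j)$.

\subsection{Problem setup}
\begin{definition}
A \emph{simulation code} of size $M$ consists of a random variable $U$ with
values in a space $\mathcal U$, whose law does not depend on the input, an
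encoder $f:\cX\times\mathcal U\to[M]$, and a decoder
$g:[M]\times\mathcal U\to\cY$. It induces the channel
\[
\tilde W(y\mid x)=\PP\big(g(f(x,U),U)=y\big).
\]
It is an \emph{$\epsilon$-simulation code} for $W$ if
$\|\tilde W_x-W_x\|_\TV\le\epsilon$ for all $x$. The least size of such a code
is $M^*_\epsilon(W)$.
\end{definition}

The encoder may randomise, since its coins can be included in $U$. Throughout,
the constants in $O(\cdot)$ depend only on $W$ and $\epsilon$.

\section{General bounds: Tightness for nonsingular channels}
In the code below, Alice and Bob share a list of candidate outputs drawn from
$Q$ reweighted by $\tau_\gamma$, and Alice selects one with probability
proportional to its likelihood ratio. Neither this construction nor the converse
that follows it requires symmetry.

\begin{lemma}\label{lem:upper}
For every channel $W$ and every $\gamma\in\mathbb R$, there is a simulation code
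of size $M=\lceil e^\gamma\E[\tau_\gamma(Y)]\rceil$ such that, for all $x$,
\[
\|\tilde W_x-W_x\|_\TV\le\PP_{W_x}\big(i(x,Y)>\gamma\big)+\E_{W_x}[t_\gamma(x,Y)].
\]
\end{lemma}

\begin{proof}
Let the shared candidates $Z_1,\dots,Z_M$ be i.i.d.\ with p.m.f.\
$q=Q\tau_\gamma/\E[\tau_\gamma(Y)]$, so that $Mq\ge e^\gamma Q\tau_\gamma$.
Given $x$, put $r=W_x/q$, and note that $\E[r(Z_k)]=1$. Alice sends $m$ with
probability $r(Z_m)/\sum_kr(Z_k)$, or sends $1$ if the denominator vanishes. Bob
outputs $Z_m$. For $y$ with $W_x(y)>0$, exchangeability and Jensen's inequality
give
\[
\tilde W_x(y)=Mq(y)\,\E\left[\frac{r(y)}{r(y)+\sum_{k=2}^Mr(Z_k)}\right]
\ge\frac{MW_x(y)}{r(y)+M}.
\]
Hence $W_x(y)-\tilde W_x(y)\le W_x(y)\min\{1,r(y)/M\}$. If $i(x,y)>\gamma$,
bound the minimum by $1$. If $i(x,y)\le\gamma$, bound it by
\[
\frac{r(y)}M\le\frac{e^{i(x,y)-\gamma}}{\tau_\gamma(y)}
=\frac{t_\gamma(x,y)^2}{\tau_\gamma(y)}\le t_\gamma(x,y).
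\]
Summing over $y$ proves the claim.
\end{proof}

The converse uses only that Bob's output is one of the $M$ values of his
decoder.

\begin{lemma}\label{lem:lower}
If a channel $W$ has an $\epsilon$-simulation code of size $M$, then for every
$\gamma\in\mathbb R$,
\[
\PP\big(i(X,Y)>\gamma\big)\le\epsilon+\sqrt{Me^{-\gamma}\,\E[\mu_\gamma(Y)^2]}.
\]
\end{lemma}

\begin{proof}
Let $\zeta(y)=\sum_{m=1}^M\PP(g(m,U)=y)$. Then
\begin{equation}\label{eq:dom}
\tilde W_x\le\zeta\ \text{ for all }x,\qquad\sum_y\zeta(y)=M.
\end{equation}
Consequently $1-\epsilon\le\sum_y\min\{W_x(y),\zeta(y)\}$ for every $x$. Put
$h=\zeta/Q$, so that $\E[h(Y)]=M$. Averaging over $x$, and using
$\min\{1,u\}\le\sqrt u$ on the event $\{i(X,Y)>\gamma\}$, we obtain
\begin{align*}
1-\epsilon&\le\E\big[\min\{1,h(Y)e^{-i(X,Y)}\}\big]\\
&\le\PP\big(i(X,Y)\le\gamma\big)+e^{-\gamma/2}\,\E\big[\sqrt{h(Y)}\,t_\gamma(X,Y)\big].
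\end{align*}
The last expectation equals $\E[\sqrt{h(Y)}\,\mu_\gamma(Y)]$, which is at most
$\sqrt{M\,\E[\mu_\gamma(Y)^2]}$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:general}
Fix $\epsilon\in(0,1)$ and a symmetric channel $W$ with $V>0$. There are
thresholds $\gamma_n^\pm=G_n+O(1)$, with $G_n$ as in~\eqref{eq:G}, such that for
all large $n$,
\begin{equation}\label{eq:sandwich}
\frac{e^{\gamma_n^-}}{n\,\E[\mu_{\gamma_n^-}(Y^n)^2]}
\le M^*_\epsilon(W^{\otimes n})
\le\Big\lceil e^{\gamma_n^+}\,\E[\tau_{\gamma_n^+}(Y^n)]\Big\rceil.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:symmetry}, the law of $S_n:=i(X^n,Y^n)$ given $X^n=x^n$ does
not depend on $x^n$. It is that of a sum of $n$ i.i.d.\ variables with mean $C$
and variance $V$. So Lemma~\ref{lem:spread} provides a constant $K\ge1$ with
\begin{equation}\label{eq:weight}
\E_{W_{x^n}}[t_\gamma(x^n,Y^n)]=\E[t_\gamma(X^n,Y^n)]\le\frac K{\sqrt n}
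\qquad\text{for all }n,\ \gamma,\ x^n.
\end{equation}
Let $B$ be the constant in the Berry--Esseen bound~\eqref{eq:BE} for these sums.
For large $n$, set
\[
\gamma_n^\pm=nC+\sqrt{nV}\,\Phi^{-1}\Big(1-\epsilon\pm\frac{B+K}{\sqrt n}\Big).
\]
Since $\Phi^{-1}$ is differentiable at $1-\epsilon$, we have
$\gamma_n^\pm=G_n+O(1)$. By~\eqref{eq:BE},
\[
\PP(S_n>\gamma_n^+)\le\epsilon-\frac K{\sqrt n},\qquad
\PP(S_n>\gamma_n^-)\ge\epsilon+\frac1{\sqrt n}.
\]
Now apply the two lemmas to $W^{\otimes n}$. The first inequality,
\eqref{eq:weight} and Lemma~\ref{lem:upper} give the upper bound
in~\eqref{eq:sandwich}. The second inequality and Lemma~\ref{lem:lower} give the
lower bound.
\end{proof}

For a nonsingular channel, the information density still fluctuates once the
output is known. This makes $\mu_\gamma$ small.

\begin{theorem}\label{thm:nonsingular}
For every $\epsilon\in(0,1)$ and every symmetric nonsingular channel $W$, as
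$n\to\infty$,
\[
\log M^*_\epsilon(W^{\otimes n})=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)+O(1).
\]
\end{theorem}

\begin{proof}
Choose an output $y_0$ whose column has two different positive entries. The law
of $i(X,y_0)$ given $Y=y_0$ is then nondegenerate; in particular, $V>0$. Let
$p=Q(y_0)$, and let $N\sim\mathrm{Bin}(n,p)$ count the occurrences of $y_0$ in
$Y^n$.

Given $Y^n$, the terms $i(X_j,Y_j)$ are independent, and the $N$ terms with
$Y_j=y_0$ all have this nondegenerate law. Condition also on the sum $R$ of the
other terms, apply Lemma~\ref{lem:spread} with $s=\gamma-R$, and average over
$R$. This gives $\mu_\gamma(Y^n)\le K_0/\sqrt{N+1}$ for all $\gamma$, where
$K_0$ depends only on $W$. Therefore
\[
\E[\mu_\gamma(Y^n)^2]\le K_0^2\,\E\Big[\frac1{N+1}\Big]
=K_0^2\int_0^1(1-p+pu)^n\,du\le\frac{K_0^2}{np}.
\]
Inserting this and $\tau_\gamma\le1$ into~\eqref{eq:sandwich},
\[
\frac p{K_0^2}\,e^{\gamma_n^-}\le M^*_\epsilon(W^{\otimes n})
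\le\big\lceil e^{\gamma_n^+}\big\rceil.
\]
Since $C>0$ by Lemma~\ref{lem:symmetry}, rounding up costs at most a factor $2$
for large $n$. The result follows on taking logarithms.
\end{proof}

\section{Singular channels}
For a singular channel, the output determines the information density. The
maximum defining $\tau_\gamma$ then costs nothing, and the same code becomes
smaller by a factor of order $\sqrt n$.

\begin{theorem}\label{thm:singular}
For every $\epsilon\in(0,1)$ and every symmetric singular channel $W$ with
$V>0$, as $n\to\infty$,
\[
\log M^*_\epsilon(W^{\otimes n})
=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)-\frac12\log n+O(1).
\]
\end{theorem}

\begin{proof}
By singularity, $i(x^n,y^n)$ takes the same value for all $x^n$ that can produce
$y^n$. Hence $\mu_\gamma(Y^n)=\tau_\gamma(Y^n)=t_\gamma(X^n,Y^n)$ almost surely,
and~\eqref{eq:weight} gives
\[
\E[\mu_\gamma(Y^n)^2]\le\E[\tau_\gamma(Y^n)]\le\frac K{\sqrt n}
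\qquad\text{for all }\gamma.
\]
Thus~\eqref{eq:sandwich} yields
\[
\frac{e^{\gamma_n^-}}{K\sqrt n}\le M^*_\epsilon(W^{\otimes n})
\le\bigg\lceil\frac{Ke^{\gamma_n^+}}{\sqrt n}\bigg\rceil,
\]
and we take logarithms as before.
\end{proof}

\begin{remark}
The smooth max-information $I^\epsilon_{\max}(W)$ studied in~\cite{Cao,LWK} is
the least value of $\log M$, over real $M$, for which~\eqref{eq:dom} holds with
some $\zeta$ and some channel $\tilde W$ satisfying
$\max_x\|\tilde W_x-W_x\|_\TV\le\epsilon$. It is therefore at most
$\log M_\epsilon^*(W)$. Our lower bounds use a code only
through~\eqref{eq:dom}, so Theorems~\ref{thm:nonsingular}
and~\ref{thm:singular} also hold for $I^\epsilon_{\max}(W^{\otimes n})$.
\end{remark}

\section{Conclusions}
For a symmetric channel with positive dispersion and a fixed error tolerance,
one code and one converse determine the optimal number of messages within a
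constant factor. Singularity enters only at the last step, through whether the
output determines the information density. The two one-shot lemmas hold for all
finite channels, but Theorem~\ref{thm:general} uses that the information density
has the same law for every input. We make no claim about the third-order term
for non-symmetric channels.

\section*{Statement on the use of AI}
This note, including its proofs, was written by the AI system Claude.

\begin{thebibliography}{99}\small
\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner. On exact asymptotics of the error
probability in channel coding: Symmetric channels. \emph{IEEE Trans. Inf.
Theory}, 67(2), 2021.

\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal.
Entanglement-assisted capacity of a quantum channel and the reverse Shannon
theorem. \emph{IEEE Trans. Inf. Theory}, 48(10):2637--2655, 2002.

\bibitem{Cao} M.~X. Cao, N.~Ramakrishnan, M.~Berta, and M.~Tomamichel. Channel
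simulation: Finite blocklengths and broadcast channels. \emph{IEEE Trans. Inf.
Theory}, 70(10):6780--6808, 2024.

\bibitem{Cuff} P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf.
Theory}, 59(11):7071--7096, 2013.

\bibitem{FHAL} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder. Functional
information, optimal channel simulation and lossy source coding.
arXiv:2611.20279, 2026.

\bibitem{FSW} G.~Flamich, S.~M. Sriramu, and A.~B. Wagner. The redundancy of
non-singular channel simulation. In \emph{Proc. IEEE ISIT}, 2025.
arXiv:2501.14053.

\bibitem{Havasi} M.~Havasi, R.~Peharz, and J.~M. Hern\'andez-Lobato. Minimal
random code learning: Getting bits back from compressed model parameters. In
\emph{Proc. ICLR}, 2019.

\bibitem{LiBook} C.~T. Li. Channel simulation: Theory and applications to lossy
compression and differential privacy. \emph{Found. Trends Commun. Inf. Theory},
21(6):847--1106, 2024.

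\bibitem{Li26} C.~T. Li. The optimal constant for one-shot channel simulation
and strong functional representation lemma. arXiv:2611.13397, 2026.

\bibitem{LA} C.~T. Li and V.~Anantharam. A unified framework for one-shot
achievability via the Poisson matching lemma. \emph{IEEE Trans. Inf. Theory},
67(5):2624--2651, 2021.

\bibitem{LWK} V.~Lungu, A.~B. Wagner, and I.~Kontoyiannis. Fine asymptotics for
approximate simulation of symmetric channels. arXiv:2610.15877, 2026.

\bibitem{OFB} A.~Oufkir, O.~Fawzi, and M.~Berta. Optimality of meta-converse for
channel simulation. arXiv:2410.08140, 2024.

\bibitem{Petrov} V.~V. Petrov. \emph{Limit Theorems of Probability Theory}.
Oxford University Press, 1995.

\bibitem{PolThesis} Y.~Polyanskiy. \emph{Channel Coding: Non-Asymptotic
Fundamental Limits}. PhD thesis, Princeton University, 2010.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u. Channel coding rate in
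the finite blocklength regime. \emph{IEEE Trans. Inf. Theory},
56(5):2307--2359, 2010.

\bibitem{SW} S.~M. Sriramu and A.~B. Wagner. Optimal redundancy in exact channel
synthesis. In \emph{Proc. IEEE ISIT}, pages 1913--1918, 2024.

\bibitem{Tan} V.~Y.~F. Tan. Third-order asymptotics for fixed-length lossy
compression of discrete memoryless sources. arXiv:2611.13573, 2026.

\bibitem{Yassaee15} M.~H. Yassaee. One-shot achievability via fidelity. In
\emph{Proc. IEEE ISIT}, 2015.

\bibitem{Yassaee19} M.~H. Yassaee. Almost exact analysis of soft covering lemma
via large deviation. arXiv:1902.07956, 2019.

\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari. A technique for deriving
one-shot achievability results in network information theory. arXiv:1303.0696,
2013.
\end{thebibliography}

\appendix
\section{Appendix: Two standard lemmas}

\begin{lemma}\label{lem:symmetry}
For a symmetric channel, the law of $i(x,Y)$ under $W_x$ is the same for all
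$x$. Its mean is $C$ and its variance is $V$. If $V>0$, then $C>0$.
\end{lemma}

\begin{proof}
The column condition makes $Q$ constant on each block. By the row condition, the
multiset of pairs $(W_x(y),Q(y))$, $y\in\cY$, is then independent of $x$, and
hence so is the law of $i(x,Y)$. Call its mean $c=D(W_x\|Q)$, where $D$ is
relative entropy. An input law $p$ with output law $pW$ has
$I(p;W)=c-D(pW\|Q)$, and the uniform input has $pW=Q$. So $C=c$ and every
maximiser has output law $Q$. Under every maximiser the information density
therefore has the common law above, whose variance is thus $V$. Finally, $C=0$
forces $W_x=Q$ for all $x$, and so $V=0$.
\end{proof}

Let $\xi$ be a nonconstant random variable with finitely many values, mean $c$
and variance $v$. Let $S_m$ be a sum of $m$ independent copies of $\xi$, with
$S_0=0$. The Berry--Esseen theorem~\cite[Chapter~5]{Petrov} provides a constant
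$B$, depending only on the law of $\xi$, such that
\begin{equation}\label{eq:BE}
\left|\PP(S_m\le s)-\Phi\Big(\frac{s-mc}{\sqrt{mv}}\Big)\right|
\le\frac B{\sqrt m}\qquad\text{for all }m\ge1,\ s\in\mathbb R.
\end{equation}

\begin{lemma}\label{lem:spread}
There is a constant $K\ge1$, depending only on the law of $\xi$, such that
\[
\E\big[e^{-|S_m-s|/2}\big]\le\frac K{\sqrt{m+1}}
\qquad\text{for all }m\ge0,\ s\in\mathbb R.
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. For $m\ge1$, \eqref{eq:BE} and $\Phi'\le\frac12$ give
$\PP(|S_m-s|<u)\le(u/\sqrt v+2B)/\sqrt m$ for all $u>0$. Hence
\[
\E\big[e^{-|S_m-s|/2}\big]=\int_0^\infty\tfrac12e^{-u/2}\,\PP(|S_m-s|<u)\,du
\le\frac{2/\sqrt v+2B}{\sqrt m},
\]
and the claim follows since $m+1\le2m$.
\end{proof}

\end{document}
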